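# Minimax Interpolation of Smooth Random Processes: A Direct Proof

Claude

*Autonomous unpublished manuscript*

Let $f(x)$, $x\in\mathbb R$, be a real centered stationary Gaussian process, observed on a grid of step $h>0$:

$$Y_k=f(kh),\qquad k=0,\pm1,\pm2,\dots$$

Its spectral density $F$ is defined by

$$\mathbf E f(u)f(v)=\int_{-\infty}^{\infty}e^{2\pi i\omega(u-v)}F(\omega)\,d\omega .$$

An interpolation $\tilde f(x)$ is any measurable function of $x$ and the data, linear or not. Its risk is

$$\rho_h(\tilde f,F)=\frac1h\int_0^h\mathbf E\,[f(x)-\tilde f(x)]^2\,dx .$$

For known $F$, the risk is minimized by the theory of Kolmogorov and Wiener. When one knows only that $\mathbf E[f^{(m)}(x)]^2\le L$, Golubev and Krymova showed that the minimax risk is $\frac L2(h/\pi)^{2m}$, and they found a filter attaining it.

Their argument passes to linear shift-invariant interpolations and uses Poisson summation and orthogonality to write the risk as

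$$\Psi(\hat K,F)=\int F(\omega)\Big([1-\hat K(\omega)]^2+\sum_{k\ne0}\hat K^2(\omega+k/h)\Big)d\omega .$$

It then solves the saddle-point problem for $\Psi$. Zaytsev and Burnaev work with the same functional for $m=1$ in several dimensions.

- *Golubev, Yu.* (joint work with *E. Krymova*). Minimax interpolation of smooth random processes. Talk at S.A.P.S.-X, Le Mans, 2015.
- *Golubev, G. K., Krymova, E. A.* On interpolation of smooth processes and functions. Problems Inform. Transmission. 2013. Vol. 49. P. 127–148.
- *Zaytsev, A., Burnaev, E.* Minimax error of interpolation and optimal design of experiments for variable fidelity data. arXiv:1610.06731.

This note proves the Golubev–Krymova theorem, including the optimality of their filter, by keeping the point $x$ fixed. The lower bound comes from a component of the process that vanishes on the grid. The upper bound comes from one inequality for a single harmonic. The reduction to linear interpolations, the functional $\Psi$ and the saddle-point problem are not needed, and the proof also gives the minimax error at each point.

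The last two sections are not used in this proof. They give a minimax kernel in closed form and treat the Sobolev-class theorem of the talk, which needs a correction at the ends of the interval. All statements are compared with the talk; I have not consulted the full text of the journal version.

## Minimax Interpolation at a Point

Fix an integer $m\ge1$ and $L>0$. Let $\mathcal F_m(L)$ consist of the spectral densities with

$$\int_{-\infty}^{\infty}(2\pi\omega)^{2m}F(\omega)\,d\omega\le L .$$

With frequency measured in units of $1/h$, the Golubev–Krymova interpolation is

$$\bar f_*(x)=\sum_{k=-\infty}^{\infty}K_*\Big(\frac xh-k\Big)Y_k,\qquad K_*(x)=\int_{-1}^{1}\hat K_*(\omega)e^{2\pi i\omega x}\,d\omega .$$

Here $\hat K_*$ is even, $\omega_*=1-2^{-1+1/m}$, and

$$\hat K_*(\omega)=\begin{cases}1,&0\le\omega<\omega_*,\\ 2^{m-1}(1-\omega)^m,&\omega_*\le\omega<1/2,\\ 1-2^{m-1}\omega^m,&1/2\le\omega<1-\omega_*,\\ 0,&\omega\ge1-\omega_*.\end{cases}$$

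**Theorem 1.** *For every $x\in\mathbb R$,*

$$\inf_{\tilde f}\sup_{F\in\mathcal F_m(L)}\mathbf E\,[f(x)-\tilde f(x)]^2=L\Big(\frac h\pi\Big)^{2m}\sin^2\frac{\pi x}{h}.$$

*Moreover (Golubev and Krymova),*

$$\inf_{\tilde f}\sup_{F\in\mathcal F_m(L)}\rho_h(\tilde f,F)=\frac L2\Big(\frac h\pi\Big)^{2m}.$$

*Both infima are attained by $\bar f_*$.*

**Proof.** Replacing $f(x)$ by $f(hx)$ replaces $L$ by $Lh^{2m}$, so we take $h=1$.

*Lower bound.* Fix $\varepsilon>0$ and put $\sigma^2=L(\pi+2\pi\varepsilon)^{-2m}$. Let $\xi,\eta$ be independent centered stationary Gaussian processes with spectral density $G=\frac{\sigma^2}{2\varepsilon}\mathbf 1_{[-\varepsilon,\varepsilon]}$, and denote their covariance by $r(u-v)$. The Gaussian process

$$f(x)=\xi(x)\cos\pi x+\eta(x)\sin\pi x$$

has covariance $r(u-v)\cos\pi(u-v)$. It is therefore stationary, with spectral density $\frac12[G(\omega-\frac12)+G(\omega+\frac12)]$. This density has mass $\sigma^2$ and vanishes for $|\omega|>\frac12+\varepsilon$, so it belongs to $\mathcal F_m(L)$.

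The data $Y_k=(-1)^k\xi(k)$ do not involve $\eta$. Hence, for any interpolation, $f(x)-\tilde f(x)$ is the sum of $\eta(x)\sin\pi x$ and a variable independent of it. Thus

$$\mathbf E\,[f(x)-\tilde f(x)]^2\ge L(\pi+2\pi\varepsilon)^{-2m}\sin^2\pi x\qquad\text{for all }x.\tag{1}$$

*Upper bound.* Write $K=K_*$. The function $\hat K$ is even, continuous, piecewise $C^1$ and zero outside $(-1,1)$. For $0\le t\le1$,

$$\hat K(t)+\hat K(t-1)=1,\qquad 0\le1-\hat K(t)\le\tfrac12(2t)^m.\tag{2}$$

These properties are read off the definition, except for the last inequality on $[\omega_*,\frac12)$. There it is the convexity inequality $t^m+(1-t)^m\ge2^{1-m}$.

Fix $x$ and let $Q_x$ be the 1-periodic function given by

$$Q_x(t)=\hat K(t)e^{2\pi itx}+\hat K(t-1)e^{2\pi i(t-1)x},\qquad0\le t\le1 .$$

Since $Q_x(0)=Q_x(1)=1$, it is continuous and piecewise $C^1$, so its Fourier series converges to it absolutely. The coefficients are

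$$\int_0^1Q_x(t)e^{-2\pi ikt}\,dt=\int_{-1}^1\hat K(t)e^{2\pi it(x-k)}\,dt=K(x-k).$$

Therefore the series for $\bar f_*(x)$ converges almost surely and in mean square, and by the definition of $F$,

$$\mathbf E\,[f(x)-\bar f_*(x)]^2=\int_{-\infty}^{\infty}\big|e^{2\pi i\omega x}-Q_x(\omega)\big|^2F(\omega)\,d\omega.\tag{3}$$

We claim that

$$\boxed{\ \big|e^{2\pi i\omega x}-Q_x(\omega)\big|\le|2\omega|^m\,|\sin\pi x|\qquad\text{for all }\omega\in\mathbb R.\ }\tag{4}$$

Both sides are even in $\omega$, because $K$ is real. For $0\le\omega\le1$, by (2), the left side equals

$$[1-\hat K(\omega)]\,\big|e^{2\pi i\omega x}-e^{2\pi i(\omega-1)x}\big|=2[1-\hat K(\omega)]\,|\sin\pi x|\le(2\omega)^m|\sin\pi x| .$$

Now pass from any $\omega\ge0$ to $\omega+1$. The left side of (4) grows by at most $2|\sin\pi x|$, since $Q_x$ is periodic. The right side grows by at least this amount, since $(2\omega+2)^m\ge(2\omega)^m+2$. This proves (4).

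Substituting (4) into (3) gives

$$\mathbf E\,[f(x)-\bar f_*(x)]^2\le L\pi^{-2m}\sin^2\pi x\qquad\text{for all }x\text{ and all }F\in\mathcal F_m(L).\tag{5}$$

The first assertion follows from (1) and (5) as $\varepsilon\to0$. The density in (1) does not depend on $x$, so we may also integrate both bounds over $[0,1]$ before letting $\varepsilon\to0$. This gives the second assertion. ∎

The filter $K_*$ is due to Golubev and Krymova. As I recall, the earlier lower bounds also use spectra concentrated near $\pm1/(2h)$, and I claim no novelty for that choice. The representation $\xi\cos+\eta\sin$ is Rice's representation of narrow-band noise.

Comparing $e^{2\pi i\omega x}$ with a periodic function of $\omega$ is the classical route to the sampling theorem and to aliasing bounds, as in Balakrishnan and Brown. The one-line computation of the coefficients of $Q_x$ is all that remains of Poisson summation.

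- *Rice, S. O.* Mathematical analysis of random noise. Bell System Tech. J. 1944. Vol. 23. P. 282–332; 1945. Vol. 24. P. 46–156.
- *Balakrishnan, A. V.* A note on the sampling principle for continuous signals. IRE Trans. Inform. Theory. 1957. Vol. 3. P. 143–146.
- *Brown, J. L.* On the error in reconstructing a non-bandlimited function by means of the bandpass sampling theorem. J. Math. Anal. Appl. 1967. Vol. 18. P. 75–84.

## Minimax Efficiency of the Trapezoidal Filter

The upper bound used only (2) and the properties of $\hat K$ listed just before it. A classical kernel of de la Vallée Poussin type has them too.

**Corollary.** *Both infima in Theorem 1 are also attained when $K_*$ is replaced by*

$$K_\circ(x)=\frac{\sin\pi x}{\pi x}\cdot\frac{\sin(\pi x/m)}{\pi x/m}.$$

**Proof.** The transform $\hat K_\circ=\mathbf 1_{[-1/2,1/2]}*m\mathbf 1_{[-1/(2m),1/(2m)]}$ is an even trapezoid vanishing outside $(-1,1)$. On $[0,1]$, the function $1-\hat K_\circ(t)$ is the line $\frac12+m(t-\frac12)$ truncated at the levels $0$ and $1$. Its symmetry about $(\frac12,\frac12)$ gives the identity in (2). The line is tangent to the convex function $\frac12(2t)^m$ at $t=\frac12$, which gives the inequality. ∎

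## Minimax Functional Interpolation Away from the Ends

Now let $f$ be a nonrandom function in the Sobolev class

$$\mathcal W_m^T(L)=\Big\{f:\ f^{(m-1)}\text{ is absolutely continuous},\ \int_0^T[f^{(m)}(u)]^2\,du\le LT\Big\}.$$

We observe a shift $U$, uniform on $[0,h]$, and the values of $f$ at the points $kh+U\in[0,T]$. For $0\le b<T/2$, put

$$\rho_T(b)=\inf_{\tilde f}\sup_{f\in\mathcal W_m^T(L)}\mathbf E^U\frac1T\int_b^{T-b}[f(x)-\tilde f(x)]^2\,dx .$$

The talk states that $\rho_T(0)\to\frac L2(h/\pi)^{2m}$ as $T\to\infty$. Read literally, this fails already for $m=1$: a function can spend the whole budget $LT$ next to an end of the interval, where one has to extrapolate. The statement becomes true when an asymptotically negligible margin is left out of the loss.

**Theorem 2.**

*(i) For $m=1$ and all $T\ge h$, one has $\rho_T(0)\ge\frac{16}{27}L(h/\pi)^2$.*

*(ii) For every integer $m\ge1$, if $b_T\to\infty$ and $b_T/T\to0$, then*

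$$\lim_{T\to\infty}\rho_T(b_T)=\frac L2\Big(\frac h\pi\Big)^{2m}.$$

**Proof.** Again take $h=1$.

*Part (i).* Let $g(x)=a\cos(3\pi x/4)$ on $[0,\frac23]$ and $g(x)=0$ for $x>\frac23$. Choose $a$ so that $\int_0^T(g')^2=LT$. Then $T^{-1}\int_0^Tg^2=16L/(9\pi^2)$.

With probability $\frac13$ we have $U>\frac23$, and then $g$ and $-g$ give the same data. Since $\frac12[(g-\tilde f)^2+(g+\tilde f)^2]\ge g^2$, one of the two risks is at least $16L/(27\pi^2)$.

*Lower bound in (ii).* Put $a^2=2L\pi^{-2m}T/(T+1)$. Then $f(x)=a\cos(\pi x+\theta)$ belongs to $\mathcal W_m^T(L)$ for every $\theta$. Take $\theta$ uniform on $[0,2\pi]$ and independent of $U$. The phase $\varphi=\theta+\pi U \pmod{2\pi}$ is again uniform and independent of $U$, and

$$f(x)=a\cos\varphi\,\cos\pi(x-U)-a\sin\varphi\,\sin\pi(x-U).$$

The data and the first term depend only on $(U,\cos\varphi)$. Given this pair, the second term has mean zero. So the mean-square error at each $x$ is at least the second moment $a^2/4$ of that term. Hence

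$$\rho_T(b)\ge\Big(1-\frac{2b}T\Big)\frac T{T+1}\cdot\frac L{2\pi^{2m}} .$$

*Upper bound in (ii).* We first replace $Q_s$, $0\le s\le1$, by a trigonometric polynomial that almost satisfies (4). Put $z=e^{2\pi i\omega}$, let $P_s=\sum_{j=0}^{m-1}\binom sj(z-1)^j$ be the Newton polynomial, and set

$$A_s=\frac{e^{2\pi i\omega s}-P_s}{(2\omega)^m},\qquad B_s=\frac{Q_s-P_s}{(z-1)^m},\qquad C=\frac{(z-1)^m}{(2\omega)^m}.$$

Then (4) says that $|A_s-CB_s|\le\sin\pi s$ for $\omega\notin\mathbb Z$.

The numerators of $A_s$ and $C$ vanish to order at least $m$ at $\omega=0$; for $A_s$ this follows from the binomial series. Their derivatives of orders $m$ and $m+1$ are bounded uniformly in $\omega$ and $s$. By Taylor's formula with integral remainder, $A_s$ and $C$ are therefore bounded and Lipschitz on $\mathbb R$, uniformly in $s$.

Since $|C|\ge1$ on $[-\frac12,\frac12]$, the periodic function $B_s$ is uniformly bounded too. So there is a constant $M$ such that

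$$|A_s(\omega)-C(\omega)B_s(\omega-u)|\le\sin\pi s+M|u|,\qquad\omega-u\notin\mathbb Z .$$

Average this over $u\in[-\frac12,\frac12]$ against the Fejér kernel $\Phi_N$ of degree $N$, and multiply by $|2\omega|^m$. With $n=N+m$, we obtain

$$\Big|e^{2\pi i\omega s}-\sum_{|k|\le n}c_k(s)z^k\Big|\le(\sin\pi s+\delta_N)\,|2\omega|^m,\tag{6}$$

where

$$\sum_{|k|\le n}c_k(s)z^k=P_s+(z-1)^m(\Phi_N*B_s),\qquad\delta_N=M\int_{-1/2}^{1/2}|u|\,\Phi_N(u)\,du\to0 .$$

The $c_k(s)$ are real because $B_s(-\omega)=\overline{B_s(\omega)}$. They are continuous in $s$ by dominated convergence.

Next consider

$$\Lambda_sf(y)=f(y+s)-\sum_{|k|\le n}c_k(s)f(y+k).$$

The left side of (6) is $O(|\omega|^m)$ at zero, so $\Lambda_s$ annihilates polynomials of degree less than $m$. Taylor's formula at $y-n$ then gives the Peano representation

$$\Lambda_sf(y)=\int_{-n}^nH_s(u)f^{(m)}(y+u)\,du,\qquad n\le y\le T-n,$$

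where $H_s$ is bounded, supported in $[-n,n]$, and independent of $f$ and $y$. Applying this to $f(x)=e^{2\pi i\omega x}$ and using (6), we find $|\hat H_s|\le\pi^{-m}(\sin\pi s+\delta_N)$. Plancherel's theorem, applied to $f^{(m)}\mathbf 1_{[0,T]}$, now yields

$$\frac1T\int_n^{T-n}[\Lambda_sf(y)]^2\,dy\le\frac L{\pi^{2m}}(\sin\pi s+\delta_N)^2,\qquad f\in\mathcal W_m^T(L).\tag{7}$$

Finally, for $n+1\le x\le T-n$, let $s$ be the fractional part of $x-U$ and put

$$\tilde f(x)=\sum_{|k|\le n}c_k(s)f(x-s+k).$$

This uses only observed values. Its error is $\Lambda_sf(x-s)$, and $s$ is uniform on $[0,1]$ for each $x$. Once $b_T\ge n+1$, Fubini's theorem and (7) give

$$\rho_T(b_T)\le\frac L{\pi^{2m}}\int_0^1(\sin\pi s+\delta_N)^2\,ds .$$

Let $T\to\infty$ and then $N\to\infty$. ∎
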